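\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\allowdisplaybreaks

\title{Limits on Load Variation for Parallel Buck Converters with Bounded Duty Cycles and Constrained Output Voltage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study which load variations a system of non-identical parallel buck converters can withstand when the duty cycles lie in $[0,1]$ and the bus voltage must stay in a band. The model is averaged, and the ZIP load (impedance, current and power) may vary arbitrarily fast inside a known envelope. First, let the load current lie in a nonnegative interval, with each converter rated for its share of that interval. Two step responses then give an interval of setpoints. In its interior, an adaptive controller that knows only bounds on the circuit parameters enforces all constraints from the largest possible set of initial states. It also achieves exact voltage regulation and current sharing once the load settles inside the envelope with a margin. Outside the setpoint interval, no causal controller does this for small margins. Second, we drop regulation and allow any ratings and a ZIP envelope. For a known plant, one load step decides whether every load waveform can be withstood, provided that all steady-state duty ratios lie on the same side of $1/2$, with an explicit allowance for the slopes of the envelope. Third, when duty ratios lie on both sides of $1/2$, step tests can underestimate the required capacitance by an arbitrarily large factor. For a load-current interval and any duty ratios, we give explicit upper and lower bounds on this capacitance, whose ratio tends to two as the band and the resistive drops shrink.
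\end{abstract}

\section{Introduction}
Parallel DC-DC converters are expected to regulate a common bus voltage and to divide the load current in prescribed proportions. Droop methods give up some voltage accuracy to obtain sharing \cite{kim}, while active methods pursue both goals exactly \cite{thott,tregouet}. Constant power loads make the problem nonlinear, and a local stability result for ZIP loads is given in \cite{sadabadi}.

The voltage must also remain in a safe band during transients. This has been addressed with control barrier functions \cite{kosaraju}, barrier Lyapunov functions \cite{singh} and, for finite-energy disturbances, passivity-based switching \cite{monir}. These works give sufficient conditions for particular controllers. Our starting point is the work of Bahrami \cite{bahrami}, who combines a barrier transformation with adaptive backstepping. The aim there is regulation, sharing and a voltage constraint under unknown parameters and large, sudden load changes. However, the proof treats constant load parameters and does not confine the duty cycles to $[0,1]$. With this restriction, inductor currents have finite slew rates, and some load variations defeat every controller.

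In power electronics, this limitation is assessed with a load step. Step-based sizing rules and the benefit of letting the voltage droop are developed in \cite{redl,peterchev}, and controllers that nearly minimize the deviation after a step are available \cite{radic}. Such calculations start from a steady state, an assumption made explicit in \cite{ti}. A real load may change again during the transient. For a fixed linear supply network, suitably timed pulses are known to be worse than one step \cite{drabkin}.

Safety against all load waveforms is a question of robust controlled invariance \cite{blanchini}. Hamilton--Jacobi methods answer it numerically in low dimension \cite{mitchell}, and extreme trajectories answer it for certain order-preserving systems \cite{hafner}. The converter system is not order preserving in its voltage and currents. For related ramp-limited energy resources, robust optimization over restricted policies gives sufficient conditions \cite{muller}.

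In this paper, we treat any number of non-identical converters, and our impossibility results apply to all causal controllers. We are not aware of earlier necessary and sufficient conditions for this system under arbitrary load waveforms. The contributions are as follows:
\begin{itemize}
\item We solve the problem of \cite{bahrami} with bounded duty cycles and arbitrary load variation, for a nonnegative load-current interval, proportional ratings and circuit parameters in known intervals. Theorem~\ref{t1} gives the achievable setpoints, up to two endpoints, and the largest set of initial states. The controller measures neither the load current nor the input voltages.
\item For a known plant with arbitrary ratings and a ZIP envelope, Theorem~\ref{t2} shows that one step test is necessary and sufficient for holding the band against all waveforms. It requires all duty ratios to be at most $1/(1+\kappa)$, or all at least $\kappa/(1+\kappa)$. Here $\kappa\ge1$ is explicit, and $\kappa=1$ for a load-current interval.
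\item For a load-current interval and arbitrary duty ratios, Theorem~\ref{t3} shows that the slower slew direction of each converter determines the required capacitance, up to a factor of two and the variation of the slew rates over the operating range. Proposition~\ref{p1} shows that the threshold $1/2$ is sharp and that step tests can fail by an unbounded factor.
\end{itemize}
Two tools are borrowed: the re-centered Minkowski functional of Blanchini and Miani \cite{miani}, and filtered gradient estimation \cite{ioannou}.

Section II states the model and the objectives. Section III develops the adaptive controller. Section IV treats the voltage constraint without regulation. Section V evaluates the bounds on the test system of \cite{bahrami}, and Section VI concludes.

\emph{Notation:} Vector inequalities are componentwise, and $s_+=\max\{s,0\}$. Differential relations hold almost everywhere.

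\section{Problem Formulation}
\subsection{DC microgrid dynamics}
We use the averaged model of \cite{bahrami} with bounded inputs:
\begin{align}
C\dot V&=I_t-w,\qquad I_t=\textstyle\sum_{i=1}^n I_i,\label{bus}\\
L_i\dot I_i&=-V-R_iI_i+E_iu_i,\qquad 0\le u_i\le1.\label{ind}
\end{align}
Here $V$ is the bus voltage and $C>0$ is the total capacitance. Converter $i$ has current $I_i$, inductance $L_i>0$, resistance $R_i\ge0$ and input voltage $E_i>0$. The load current is $w=\Psi(V)\Theta(t)$, where $\Psi(V)=[V\ \ V^{-1}\ \ 1]$ and $\Theta=[G_l\ \ P_l\ \ I_l]^\top$. The state $x=(V,I)$ must remain in
\[
X=\{a\le V\le b,\ m\le I\le M\},
\]
where $0<a<b$ and the current ratings $m_i<M_i$ are finite.

\begin{ass}\label{a1}
Two ZIP characteristics $f_-,f_+$ with $\max f_-<\min f_+$ on $[a,b]$ are known. The admissible loads are all bounded measurable $\Theta(\cdot)$ with $f_-(v)\le\Psi(v)\Theta(t)\le f_+(v)$ for $v\in[a,b]$ and $t\ge0$.
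\end{ass}

If $f_\pm\equiv w_\pm$ are constants, we speak of a \emph{load-current interval} and write $\Delta=w_+-w_-$. The admissible loads may still have constant power parts.

\begin{ass}\label{a2}
The steady-state duty ratios $d_i=(V+R_iI_i)/E_i$ lie in $(0,1)$ on $X$.
\end{ass}

Thus the largest upward and downward slew rates,
\[
\alpha_i(V,I_i)=\frac{E_i-V-R_iI_i}{L_i},\quad
\beta_i(V,I_i)=\frac{V+R_iI_i}{L_i},
\]
are positive on $X$. Their minima and maxima are always taken over $X$.

\subsection{Control objective}
Fix a setpoint $V^*\in[a,b]$ and shares $r_i>0$ with $\sum r_i=1$. There are two objectives.

\emph{Constraint satisfaction:} $x(t)\in X$ for all $t\ge0$ and every admissible load.

\emph{Voltage regulation and current sharing:} if $\Theta(t)$ is eventually equal to a constant $\Theta\in\mathcal T_\eta$, then $V\to V^*$ and $I_i\to r_i\Psi(V^*)\Theta$.

The second objective is posed under the following assumption, which is used only in Sections III-B, III-C and V.

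\begin{ass}\label{a3}
The envelope is a load-current interval with $w_-\ge0$, and $m=rw_-$, $M=rw_+$. The constants $C,L_i,R_i,E_i$ are unknown and range independently over known compact intervals. Assumption~\ref{a2} holds for all these plants.
\end{ass}

These ratings say that no converter leaves its share of the load range, even in a transient. For $0<\eta<\Delta/2$, $\mathcal T_\eta$ is the set of $\Theta$ for which the characteristic $\Psi(v)\Theta$ and its tangent line at $V^*$ both lie in $[w_-+\eta,w_+-\eta]$ on $[a,b]$. It is compact and convex. The two curves differ by $P_l(v-V^*)^2/(vV^{*2})$, which is of second order in the width of the band.

A controller is \emph{causal} if every closed-loop trajectory on $[0,t]$ can be continued under every admissible continuation of the load. It may be dynamic and may measure the present load. The objectives must hold for all closed-loop trajectories. We say that \emph{the band can be held} if some causal controller achieves constraint satisfaction from some initial state.

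Our feedback laws set $u_i=0$ and $u_i=1$ on two disjoint open sets and allow any $u_i\in[0,1]$ elsewhere. The resulting differential inclusion is locally bounded, measurable in time and upper semicontinuous in the state, with nonempty compact convex values. Hence solutions exist and can be continued while they remain in a compact set \cite[\S7]{filippov}.

\section{Control Design}
\subsection{Current-dependent barrier functions}
We replace the fixed voltage bounds of \cite{bahrami} by bounds that depend on the currents. In this subsection the plant is fixed.

Given a floor $I^-\in[m,M]$, define the \emph{off-flow} on $I^-\le I\le M$ by
\[
C\dot V=I_t-f_-(V),\quad
\dot I_i=\begin{cases}-\beta_i(V,I_i),&I_i>I_i^-,\\0,&I_i=I_i^-.\end{cases}
\]
In this auxiliary system, and in Lemma~\ref{l1}, $f_-$ and $\beta_i$ are evaluated at the point of $[a,b]$ nearest to $V$. The right-hand side is one-sided Lipschitz, so trajectories are unique forward in time and depend continuously on the initial state. A state is \emph{off-safe} if its off-trajectory never exceeds the voltage $b$. The off-safe set is closed.

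The \emph{on-flow} uses $f_+$, the rates $+\alpha_i$ and a ceiling $I^+$. A state is \emph{on-safe} if its on-trajectory never falls below $a$. The sign change $(V,I,w)\mapsto-(V,I,w)$ exchanges the two flows. Our proofs about these flows use only that $f_\pm$ are smooth, that the rates are positive, and that $L_i\beta_i$ and $-L_i\alpha_i$ equal $V+R_iI_i$ up to constants. The sign change preserves these properties, so each such statement has a \emph{mirror image}.

\begin{lem}\label{l1}
Let $x(t)$, $t\ge0$, be a locally Lipschitz path with $V\le b$, $I^-\le I\le M$ and
\[
C\dot V\ge I_t-f_-(V),\qquad \dot I_i\ge-\beta_i(V,I_i).
\]
Then every state $(v_0,J_0)\le x(0)$ with $J_0\ge I^-$ is off-safe.
\end{lem}

\begin{IEEEproof}
Suppose that the off-trajectory from $(v_0,J_0)$ exceeds $b$. Its surplus $s=I_t-f_-(V)$ satisfies $\dot s\le k|s|$ for a constant $k$, so $s$ cannot become positive once it is nonpositive. Hence $s\ge s_0>0$ while the voltage crosses $[v_0,b]$. There we write the currents and the surplus as functions $J_i(v)$ and $s(v)$ of the voltage. Each $J_i$ is nonincreasing, and $J_i'=-C\beta_i(v,J_i)/s(v)$ where $J_i>I_i^-$.

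Along $x$, put $p_i=(J_i(V)-I_i)_+$ and $p=\sum p_i$. Then $p(0)=0$ and $I_t-f_-(V)\ge s(V)-p$. Consider the maximal initial interval on which $I_t>f_-(V)$. On it $V$ increases, and wherever $p_i>0$,
\[
\dot p_i\le-\beta_i(V,J_i)\frac{s-p}{s}+\beta_i(V,I_i)\le\frac{\max\beta_i}{s_0}\,p .
\]
Gronwall's inequality gives $p=0$. The interval is therefore unbounded and $C\dot V\ge s_0$ on it, which contradicts $V\le b$.
\end{IEEEproof}

With floor $m$, Lemma~\ref{l1} applies to every plant trajectory that stays in $X$ under the load $f_-$. Since the load may switch to $f_-$ or $f_+$ at any time, we obtain the following necessary condition.
\begin{itemize}[leftmargin=2.2em]
\item[(N)] If a causal controller achieves constraint satisfaction, every state that it visits is off-safe with floor $m$ and on-safe with ceiling $M$.
\end{itemize}

A box $[I^-,I^+]\subseteq[m,M]$ is \emph{matched} if $\sum I_i^-=f_-(b)$ and $\sum I_i^+=f_+(a)$. On a matched box, define
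\begin{align*}
h(I)&=\sup\{V:(V,I)\text{ is off-safe}\},\\
\ell(I)&=\inf\{V:(V,I)\text{ is on-safe}\},\\
K&=\{(V,I):I^-\le I\le I^+,\ \ell(I)\le V\le h(I)\}.
\end{align*}
Since $\ell\ge a$ and $h\le b$, we have $K\subseteq X$.

\begin{lem}\label{l2}
On a matched box the following hold, together with their mirror images.
\begin{enumerate}[label=(\roman*)]
\item A state is off-safe if and only if $V\le h(I)$. The function $h$ is nonincreasing and Lipschitz, and $h(I^-)=b$.
\item The graph $V=h(I)$ is invariant under the off-flow.
\item If $f_-$ is constant, then
\begin{equation}\label{quad}
\sum_i\frac{(I_i-I_i^-)^2}{2\max\beta_i}\le C\big(b-h(I)\big)\le\sum_i\frac{(I_i-I_i^-)^2}{2\min\beta_i}.
\end{equation}
If also $h(I^+)\ge a$, then $h$ is concave.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Since $I_t\ge f_-(b)$, an off-trajectory that exceeds $b$ stays above $b$. Thus a state is off-safe whenever a later state of its trajectory is off-safe.

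(i) All currents reach the floor in bounded time. After that, $V=b$ is an equilibrium and cannot be crossed. Hence $h$ is finite and $h(I^-)=b$. By Lemma~\ref{l1}, the closed off-safe set contains every state below one of its points. This gives the characterization and the monotonicity. Let $k\ge0$ bound $\dot V$ for the off-flow, and let $\beta_0=\min_i\min\beta_i$. If $J_i\le I_i+\varepsilon$ for all $i$, the trajectory from $(h(I)-k\varepsilon/\beta_0,J)$ lies below $(h(I),I)$ at time $\varepsilon/\beta_0$. Therefore $h(J)\ge h(I)-k\varepsilon/\beta_0$.

(ii) A trajectory that starts on the graph keeps $V\le h(I)$. If this became strict, continuity would make a slightly higher initial voltage off-safe, which is impossible.

(iii) The trajectory from $(h(I),I)$ ends at $(b,I^-)$, so $C(b-h(I))=\int_0^\infty\sum_i(I_i(t)-I_i^-)\,dt$. This gives (\ref{quad}). If $h(I^+)\ge a$, the graph lies in $X$, where the $\beta_i$ are affine. A convex combination of two trajectories on the graph then satisfies the hypotheses of Lemma~\ref{l1}.
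\end{IEEEproof}

\subsection{First step of the design: switching law}
Let Assumption~\ref{a3} hold, so that $[m,M]$ is matched. Compute both barriers with the smallest capacitance $\underline C$, the largest inductances and the smallest input voltages. Use the smallest resistances for $h$ and the largest for $\ell$. In the rest of Section III, $\beta_i$ belongs to the plant that defines $h$, and $\alpha_i$ to the plant that defines $\ell$. Since $I\ge0$ on $X$, they are lower bounds on the true rates. Put
\[
V_{\rm lo}=\ell(m),\qquad V_{\rm hi}=h(M).
\]
Thus $V_{\rm lo}$ is the lowest voltage from which a full load increase is survived, and $V_{\rm hi}$ is the highest voltage from which a full load decrease is survived. For the design, suppose that
\begin{equation}\label{cond}
V_{\rm lo}<V^*<V_{\rm hi}.
\end{equation}
By Lemma~\ref{l2}, $K$ is compact and convex, and it contains $[V_{\rm lo},V_{\rm hi}]\times[m,M]$.

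Let $\hat w\in[w_-+\eta,w_+-\eta]$ be an estimate of the steady-state demand, and let $\hat x=(V^*,r\hat w)$. A ball of fixed radius about $\hat x$ lies in $K$. Hence
\[
N=\inf\{\rho>0:\hat x+(x-\hat x)/\rho\in K\}
\]
is locally Lipschitz in $(x,\hat w)$. Whatever the estimate, $x\in K$ if and only if $N\le1$. For $N>0$, let
\begin{align*}
z&=(z_V,z_I)=\hat x+(x-\hat x)/N\in\partial K,\\
\sigma_i&=N(M_i-z_i)\big(h(z_I)-z_V\big)\\
&\quad-N(z_i-m_i)\big(z_V-\ell(z_I)\big),
\end{align*}
where $z_I=(z_1,\dots,z_n)$. Setting $\sigma_i=0$ at $N=0$ makes $\sigma_i$ continuous. The control law is
\begin{equation}\label{law}
u_i=1\ \text{ if }\sigma_i>0,\qquad u_i=0\ \text{ if }\sigma_i<0 .
\end{equation}

\begin{lem}\label{l3}
Assume (\ref{cond}). Consider any plant of Assumption~\ref{a3} under (\ref{law}), with an admissible load, a locally Lipschitz $\hat w(\cdot)$ and $x(0)\in K$. Then $x(t)\in K$ for all $t\ge0$. If moreover $\Theta\in\mathcal T_\eta$ is constant and $\hat w\equiv\Psi(V^*)\Theta$, then $\dot N\le-k_0N$ for a constant $k_0>0$.
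\end{lem}

\begin{IEEEproof}
Take a time at which $N>0$ and $x,\hat x,N$ are differentiable. Let $\nu$ be an outward normal of $K$ at $z$. Since $z(\cdot)$ stays in $K$, we have $\nu^\top\dot z=0$. Differentiating $x=\hat x+N(z-\hat x)$ gives
\begin{equation}\label{id}
D\dot N=\nu^\top\dot x-(1-N)\nu^\top\dot{\hat x},\qquad D=\nu^\top(z-\hat x).
\end{equation}
The normals chosen below are uniformly bounded and have norm at least one. Hence $D$ lies between two positive constants.

\emph{Case 1: $z_V=h(z_I)$.} Take $\nu=(1,\nu_1,\dots,\nu_n)$, where $-(\nu_i)$ is a limit of gradients of $h$ at interior points tending to $z_I$. By Lemma~\ref{l2}, this is an outward normal with bounded $\nu_i\ge0$. Replace $\nu_i$ by zero wherever $z_i=m_i$. The result is still an outward normal, because $I_i\ge m_i$ on $K$. The off-trajectory from $z$ stays on the graph of $h$, and hence in $K$. Therefore
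\begin{equation}\label{tan}
\textstyle\sum_i z_i-w_-\le\underline C\sum_i\nu_i\beta_i(z).
\end{equation}
If $\nu_i>0$, then $z_i>m_i$, so $\sigma_i<0$ and $u_i=0$. For $N\le1$ we have $x\in K$, and so
\[
\dot I_i\le-\beta_i(x)=-N\beta_i(z)-(1-N)\beta_i(\hat x)\le-N\beta_i(z).
\]
Using $C\ge\underline C$, (\ref{tan}) and $I_t=(1-N)\hat w+N\sum z_i$, we obtain
\begin{equation}\label{key}
C\nu^\top\dot x\le(1-N)\hat w+Nw_--w .
\end{equation}
For $N$ slightly above one, $x-z=O(N-1)$ and $w\ge w_--O(N-1)$. Evaluating the dynamics at $z$ and using (\ref{tan}) then gives $\nu^\top\dot x\le O(N-1)$.

\emph{Case 2: $z_V=\ell(z_I)$.} This is the mirror image of Case 1.

\emph{Case 3: $\ell(z_I)<z_V<h(z_I)$.} Some $z_i$ equals $M_i$ or $m_i$, and (\ref{law}) gives $u_i=0$ or $u_i=1$, respectively. Let $\nu$ be the outward unit normal of that face. By Assumption~\ref{a2}, $\nu^\top\dot x$ is below a negative constant for $x$ in or near $K$.

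In all cases, (\ref{id}) gives $\dot N\le O(N-1)$ on bounded time intervals when $N$ is slightly above one. By Gronwall's inequality, $N$ cannot exceed one.

For the last claim, let $f=\Psi\Theta$. Since $f$ is convex or concave, the number
\[
f(V^*)+\big[f(V^*+N(z_V-V^*))-f(V^*)\big]/N
\]
lies between $f(z_V)$ and the value at $z_V$ of the tangent at $V^*$. It therefore lies in $[w_-+\eta,w_+-\eta]$, and so $w\ge(1-N)\hat w+N(w_-+\eta)$. The right side of (\ref{key}) is then at most $-\eta N$, and likewise in Case 2. With Case 3, $N\le1$ and $\dot{\hat x}=0$, the claim follows from (\ref{id}).
\end{IEEEproof}

\subsection{Second step of the design: adaptation law}
It remains to generate $\hat w$ from $V$ and $I_t$. With $\lambda>0$, define $\xi\in\mathbb R$, $\phi\in\mathbb R^3$ and $\chi\in\mathbb R^4$ by
\begin{align}
\dot\xi&=\lambda(I_t-\xi),\qquad \dot\phi=\lambda(\Psi(V)^\top-\phi),\nonumber\\
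\chi&=[\lambda(V-\phi_1)\ \ \phi^\top]^\top.\label{filt}
\end{align}
For any constant $\vartheta_0=(C_0,\Theta_0)$, the signal $e_0=\xi-\chi^\top\vartheta_0$ satisfies
\begin{equation}\label{reg}
\dot e_0=-\lambda e_0+\lambda\big(I_t-C_0\dot V-\Psi(V)\Theta_0\big).
\end{equation}
Let $\Pi$ be the Euclidean projection onto the product of the capacitance interval and $\mathcal T_\eta$. With $\mu>0$, the adaptation law is
\begin{align}
\dot\vartheta&=\mu\chi e-(\vartheta-\hat\vartheta),& e&=\xi-\chi^\top\hat\vartheta,\nonumber\\
\hat\vartheta&=(\hat C,\hat\Theta)=\Pi(\vartheta),& \hat w&=\Psi(V^*)\hat\Theta.\label{adapt}
\end{align}
The next theorem states what this controller achieves and what no controller can achieve.

\begin{thm}\label{t1}
Let Assumptions~\ref{a1}--\ref{a3} hold.
\begin{enumerate}[label=(\roman*)]
\item Assume (\ref{cond}), and apply (\ref{law}), (\ref{filt}), (\ref{adapt}) with any $\lambda,\mu>0$, any $\eta\in(0,\Delta/2)$ and any initial controller state. For every plant, every admissible load and every $x(0)\in K$, all signals are bounded and $x(t)\in K\subseteq X$ for all $t\ge0$.
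\item If in addition $\Theta(t)$ is eventually equal to a constant $\Theta\in\mathcal T_\eta$, then $V\to V^*$ and $I_i\to r_i\Psi(V^*)\Theta$.
\item From $x(0)\notin K$, no controller achieves constraint satisfaction for all the plants.
\item Let $V^*<V_{\rm lo}$ or $V^*>V_{\rm hi}$. Then, for one of the plants and all small $\eta$, no causal controller achieves both objectives from any initial state, even if it knows the plant.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
(i) Lemma~\ref{l3} gives $x\in K$. The filters are stable and have bounded inputs. Since $\hat\vartheta$ is bounded, so is $\dot\vartheta+\vartheta$, and hence $\vartheta$.

(ii) Let $\vartheta_0=(C,\Theta)$ be the true value after the load has settled. By (\ref{reg}), $e_0$ decays exponentially. Consider
\[
W=|\vartheta-\vartheta_0|^2-|\vartheta-\hat\vartheta|^2\ge0 .
\]
Its gradient in $\vartheta$ is $2(\hat\vartheta-\vartheta_0)$, and $(\hat\vartheta-\vartheta_0)^\top(\vartheta-\hat\vartheta)\ge0$. Therefore
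\[
\dot W\le2\mu e(e_0-e)\le\mu(e_0^2-e^2).
\]
Thus $e$ is square integrable. It is also Lipschitz, so $e\to0$. The map $\Pi$ is nonexpansive, and $\Pi(\vartheta-s(\vartheta-\hat\vartheta))=\hat\vartheta$ for $s\in[0,1]$. Hence $|\dot{\hat\vartheta}|\le\mu|\chi||e|\to0$.

Let $t_k\to\infty$. Pass to a subsequence along which the shifted states converge locally uniformly on $\mathbb R$ and the inputs $u(t_k+\cdot)$ converge weakly$^*$. The limit lies in $K$ and satisfies (\ref{bus}), (\ref{ind}) and (\ref{filt}). It satisfies (\ref{law}) because $\sigma_i$ is continuous. In the limit, $e\equiv0$ and $\hat\vartheta$ is a constant $(C_\infty,\Theta_\infty)$. Applying (\ref{reg}) to this constant gives
\[
C_\infty\dot V=I_t-\Psi(V)\Theta_\infty .
\]
The limit is therefore also a trajectory of the plant with capacitance $C_\infty$ and load $\Theta_\infty\in\mathcal T_\eta$, for which $\hat w$ is exact. By Lemma~\ref{l3}, $\dot N\le-k_0N$ on all of $\mathbb R$. Since $N\le1$, this forces $N\equiv0$, that is, $V\equiv V^*$ and $I\equiv r\hat w$. The true equation (\ref{bus}) now gives $\hat w=\Psi(V^*)\Theta$. As the sequence $t_k$ was arbitrary, (ii) follows.

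(iii) If $x(0)\in X$ and $V(0)>h(I(0))$, take the plant that defines $h$ and the load $w_-$. By Lemma~\ref{l1}, every trajectory leaves $X$. The case $V(0)<\ell(I(0))$ is the mirror image.

(iv) Let $V^*>h(M)$, and take the plant that defines $h$. For small $\eta$ we have $V^*>h(r(w_+-\eta))$. Under the constant load $w_+-\eta$, regulation and sharing therefore lead to a state with $V>h(I)$, contrary to (N). The other case is the mirror image.
\end{IEEEproof}

\begin{rmk}
No persistence of excitation is needed, and the estimates need not converge to the true parameters. Apart from the endpoints $V_{\rm lo}$ and $V_{\rm hi}$, which we leave undecided, a setpoint achievable for each plant separately and all $\eta$ is achievable without knowing the plant. The controller is centralized and uses exact measurements of $V$ and $I$.
\end{rmk}

\section{Limits of the Voltage Constraint}
We now ask only whether the band can be held, so the voltage may droop and the currents may be divided freely. The plant is known, the ratings are arbitrary, and Assumptions~\ref{a1} and \ref{a2} are in force.

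\begin{lem}\label{l4}
If $\ell\le h$ on a matched box, then the following feedback keeps $K$ invariant for every admissible load:
\begin{align*}
u_i&=0&&\text{if }I_i>I_i^+,\text{ or if }V>h(I)\text{ and }I_i>I_i^-,\\
u_i&=1&&\text{if }I_i<I_i^-,\text{ or if }V<\ell(I)\text{ and }I_i<I_i^+.
\end{align*}
Outside the box, $h$ and $\ell$ are evaluated at its nearest point.
\end{lem}

\begin{IEEEproof}
The two sets are open and disjoint. By Assumption~\ref{a2}, the currents cannot leave the box while $V$ is near $[a,b]$. Suppose that $\omega=V-h(I)$ is small and positive. At almost every such time, each current either has $u_i=0$ or is at its floor with zero derivative. Compare $\dot x$ with the velocity of the off-flow at $(h(I),I)\in X$. The current components differ by $O(\omega)$, and $\dot V$ is larger by at most $O(\omega)$. Since $h$ is Lipschitz and its graph is invariant, $\dot\omega\le O(\omega)$. By Gronwall's inequality, $\omega$ cannot become positive. The bound $V\ge\ell(I)$ is the mirror image.
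\end{IEEEproof}

\subsection{Duty ratios on one side of one half}
The \emph{rejection test} is passed if some $(v,Q)\in X$ with $\sum Q_i=f_+(v)$ is off-safe with floor $m$. In words, some full-load steady state survives one drop to the minimum load. The \emph{pickup test} is its mirror image. Put
\[
\underline\gamma_i=\min\{\min\alpha_i,\min\beta_i\},\quad
\overline\gamma_i=\min\{\max\alpha_i,\max\beta_i\},
\]
\[
T=\max_i\ \min\{M_i-m_i,\ \max f_+-\min f_-\}/\underline\gamma_i .
\]

\begin{thm}\label{t2}
Let $\kappa\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $d_i\le1/(1+\kappa)$ on $X$ for all $i$, and that
\begin{equation}\label{kap}
\frac{f_+'(v)}{\kappa}-f_-'(v')\le\frac{C\ln\kappa}{T}\quad(a\le v\le v'\le b).
\end{equation}
Then the band can be held if and only if the rejection test is passed.
\item Suppose that $d_i\ge\kappa/(1+\kappa)$ on $X$ for all $i$, and that (\ref{kap}) holds with left side $f_-'(v')/\kappa-f_+'(v)$. Then the band can be held if and only if the pickup test is passed.
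\end{enumerate}
\end{thm}

\begin{IEEEproof}
Part (ii) is the mirror image of (i).

\emph{Necessity.} Apply the load $f_+$ forever. Since $V$ is bounded, $\dot V(t_k)\to0$ along some sequence. By (N) and closedness, a limit point of $x(t_k)$ passes the test.

\emph{Choice of the box.} Follow the off-trajectory from a state $(v,Q)$ that passes the test, until its surplus vanishes in finite time or in the limit. Call the end point $(b',I^-)$, and put $I^+=Q$. Then $v<b'\le b$, and $[I^-,I^+]$ is matched for the band $[v,b']$. Raising the floor to $I^-$ does not change this part of the trajectory. We rename $[v,b']$ as $[a,b]$ and keep the value of $T$. Then $h(I^+)\ge a$, and every off-trajectory in the box reaches the floor by time $T$. By Lemma~\ref{l4}, it suffices to prove
\begin{equation}\label{refl}
\ell(J)-a\le h(J)-h(I^+)\qquad(I^-\le J\le I^+).
\end{equation}
We construct a response to the maximum load from the difference of two responses to the minimum load.

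\emph{Ordering.} Let $(\bar V,\bar I)$ and $(\tilde V,\tilde I)$ be the off-trajectories from $(h(I^+),I^+)$ and $(h(J),J)$. Both stay on the graph of $h$. Put $p_i=(\tilde I_i-\bar I_i)_+$. Where $p_i>0$, the current $\tilde I_i$ is above its floor, so
\[
L_i\dot p_i\le h(\bar I)-h(\tilde I)\le k\textstyle\sum_jp_j
\]
for a constant $k$, by Lemma~\ref{l2}(i). Since $p(0)=0$, we get $p\equiv0$. Hence
\[
y=\bar I-\tilde I\ge0,\qquad \delta=\tilde V-\bar V\ge0,
\]
and both vanish from time $T$ on.

\emph{Reflection.} With $\rho(t)=\kappa^{-\min\{\kappa t/T,1\}}$, define
\[
V(t)=a+\rho(t)\delta(\kappa t),\qquad I(t)=I^+-y(\kappa t).
\]
This path stays in $[a,b]\times[I^-,I^+]$. It starts at $(a+h(J)-h(I^+),J)$ and rests at the full-load equilibrium $(a,I^+)$ for $t\ge T/\kappa$. Below, $y,\delta$ and both off-trajectories are evaluated at $\kappa t$.

The duty condition says that $\min\alpha_i\ge\kappa\max\beta_i$. Since $\tilde I_i$ is nonincreasing,
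\begin{equation}\label{slew}
\dot I_i\le\kappa\beta_i(\bar V,\bar I_i)\le\alpha_i(V,I_i).
\end{equation}
For $t<T/\kappa$, use $C\dot\delta=-\sum y_i-f_-(\bar V+\delta)+f_-(\bar V)$ and $\sum I_i^+=f_+(a)$ to obtain
\begin{align*}
&C\dot V-I_t+f_+(V)=(1-\rho\kappa)\textstyle\sum_iy_i\\
&\ +\rho\kappa\delta\int_0^1\Big[\frac{f_+'(a+s\rho\delta)}{\kappa}-f_-'(\bar V+s\delta)-\frac{C\ln\kappa}{T}\Big]ds .
\end{align*}
The first term is nonpositive because $\rho\kappa\ge1$. The second is nonpositive by (\ref{kap}), because $a+s\rho\delta\le\bar V+s\delta$. By the mirror image of Lemma~\ref{l1}, the initial point of the path is on-safe. This is (\ref{refl}).
\end{IEEEproof}

\begin{rmk}
If $\Lambda$ bounds $|f_\pm'|$, then $\kappa=\exp(2T\Lambda/C)$ satisfies both slope conditions. The value $\kappa=1$ is allowed in both parts for a load-current interval. It is also allowed in (i) for a constant power load that ranges from zero to any maximum, in parallel with a fixed resistor.
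\end{rmk}

In the lossless case, the criterion has a closed form. For a load-current interval with $\sum m_i\le w_-$ and $w_+\le\sum M_i$, let
\[
\mathcal S=\{c:0\le c\le M-m,\ \textstyle\sum c_i=\Delta\}.
\]
Each $c\in\mathcal S$ gives a matched box $[I^-,I^-+c]$: choose $m\le I^-\le M-c$ with $\sum I_i^-=w_-$.

\begin{cor}\label{c1}
For such an interval, let $R_i=0$ and $E_i\ge a+b$ for all $i$. The band can be held if and only if
\begin{equation}\label{size}
C(b^2-a^2)\ge\min_{c\in\mathcal S}\textstyle\sum_iL_ic_i^2 .
\end{equation}
\end{cor}

\begin{IEEEproof}
Consider an off-trajectory in the band whose surplus vanishes at the currents $I^-$. Up to that time, $CV^2+\sum L_i(I_i-I_i^-)^2$ is constant. The rejection test, whose necessity did not use the duty condition, therefore implies (\ref{size}). Conversely, (\ref{size}) gives a matched box with $h(I^+)\ge a$. Repeat the proof of (\ref{refl}) with $\kappa=1$. The duty condition was used only in (\ref{slew}), which now holds because $V+\bar V=a+\tilde V\le E_i$.
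\end{IEEEproof}

When the ratings do not bind, the right side of (\ref{size}) is $\Delta^2/\sum L_i^{-1}$. This is the familiar energy balance for one load release. Corollary~\ref{c1} shows that it suffices for every waveform.

\subsection{Arbitrary duty ratios}
A converter with $d_i<1/2$ raises its current faster than it lowers it, and one with $d_i>1/2$ does the opposite. Together they can answer a single step quickly in either direction. Repeated steps, however, transfer current from the second kind to the first until a rating is reached. To quantify this, define
\[
\mathcal B(\gamma)=\min_{c\in\mathcal S}\sum_i\frac{c_i^2}{2\gamma_i}.
\]

\begin{thm}\label{t3}
Consider a load-current interval with $\sum m_i\le w_-$ and $w_+\le\sum M_i$, and any duty ratios.
\begin{enumerate}[label=(\roman*)]
\item If $C(b-a)\ge\mathcal B(\underline\gamma)$, the band can be held.
\item If $C(b-a)<\frac12\mathcal B(\overline\gamma)$, then every causal controller, from every initial state, violates the constraints under some load with finitely many steps.
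\end{enumerate}
\end{thm}

\begin{IEEEproof}
(i) Take the matched box of a minimizer $c$. On it, $(I_i-I_i^-)^2+(I_i^+-I_i)^2\le c_i^2$. Adding (\ref{quad}) to its mirror image gives $C(b-h)+C(\ell-a)\le\mathcal B(\underline\gamma)$. Hence $\ell\le h$, and Lemma~\ref{l4} applies.

(ii) Put $q=C(b-a)$. Choose $\tau>0$ such that the numbers $c_i=\min\{M_i-m_i,\overline\gamma_i\tau\}$ add up to $\Delta$, and let
\[
g_i=\frac1\tau\int_0^\tau\min\{M_i-m_i,\overline\gamma_it\}\,dt=c_i-\frac{c_i^2}{2\overline\gamma_i\tau}.
\]
Then $\sum g_i\le\Delta-\mathcal B(\overline\gamma)/\tau$. Let $A$ be the set of converters with $\overline\gamma_i=\max\beta_i$, and let $B$ be the rest. Write $I_A,I_B,g_A,g_B$ for the corresponding sums.

Suppose that the constraints always hold. From a time $t_0$, apply the load $w_-$. Over $[t_0,t_0+\tau]$, the mean of $I_t$ is at most $w_-+q/\tau$ by (\ref{bus}). The mean of $I_A$ is at least $I_A(t_0)-g_A$, by the ratings and the downward slew limits. So at some $t_1\in(t_0,t_0+\tau]$,
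\[
I_B(t_1)\le w_-+q/\tau-I_A(t_0)+g_A .
\]
By causality, we may keep the trajectory up to $t_1$ and switch the load to $w_+$ there. The mirrored argument gives $t_2\in(t_1,t_1+\tau]$ with
\[
I_A(t_2)\ge w_+-q/\tau-I_B(t_1)-g_B .
\]
Combining the two inequalities,
\[
I_A(t_2)-I_A(t_0)\ge\big(\mathcal B(\overline\gamma)-2q\big)/\tau>0 .
\]
The cycle can be repeated from $t_2$. After finitely many cycles, $I_A$ exceeds $\sum_{i\in A}M_i$, a contradiction.
\end{IEEEproof}

\begin{rmk}
The two bounds differ by a factor of at most $2\max_i\overline\gamma_i/\underline\gamma_i$, for any number of converters. This factor tends to two as the band shrinks to a fixed voltage and the resistive drops vanish. We do not claim that two is the best constant.
\end{rmk}

The last result shows that the duty condition of Theorem~\ref{t2} is needed, even if both step tests are imposed.

\begin{prop}\label{p1}
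Consider two lossless converters and a load-current interval.
\begin{enumerate}[label=(\roman*)]
\item Let $V_0<E_2<2V_0<E_1$. For every sufficiently narrow band around $V_0$, there is a system with these input voltages that passes both tests, although the band cannot be held.
\item For every $k\ge1$, there is a system that passes both tests with a capacitance $C$, while holding its band requires at least $kC/8$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
Put $q=C(b-a)$, and take $m=0$ and $w_-=0$.

(i) Let $M=(1,\varepsilon)$, $w_+=1+\varepsilon$, $L_1=1$ and $L_2=\varepsilon^{-2}$. The box $[m,M]$ is matched. By (\ref{quad}) and its mirror image, both tests are passed with
\[
q=\max\Big\{\frac1a,\ \frac1{2(E_1-b)}+\frac1{2(E_2-b)}\Big\}.
\]
Suppose that the band can be held. Apply the load $0$ until $I_2\le\varepsilon^2$, which happens because $\int I_t\,dt\le q$. Then apply $w_+$. Since $\int(1-I_1)\,dt\le q$, within time $\varepsilon^{-1/2}$ we reach a state with $I_1\ge1-q\sqrt\varepsilon$ and $I_2\le\varepsilon^2+E_2\varepsilon^{3/2}$. By (N), $\ell(I)\le h(I)$ at this state. The lower bound in (\ref{quad}) and its mirror image then give
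\[
q\ge\frac{I_1^2}{2b}+\frac{(1-I_2/\varepsilon)^2}{2(E_2-a)} .
\]
As $\varepsilon\to0$, the right side tends to $\frac1{2b}+\frac1{2(E_2-a)}$. For a narrow band this exceeds $q$, because $E_2-V_0<V_0<E_1-V_0$. A small $\varepsilon$ therefore gives a contradiction.

(ii) Let $M=(1,1)$, $w_+=1$, $a=1$, $b=1+1/k$, $E_1=b+k$, $E_2=b+1/k$, $L_1=1$ and $L_2=1/k$. Then $\alpha_1\ge k$ and $\beta_2\ge k$. With $q=1/(2k)$, the rejection test is passed from $(a,0,1)$ and the pickup test from $(b,0,0)$. On the other hand, $\overline\gamma_1,\overline\gamma_2\le2$, so $\mathcal B(\overline\gamma)\ge1/8$. By Theorem~\ref{t3}, holding the band requires $q\ge1/16$.
\end{IEEEproof}

\section{Numerical Example}
We evaluate the formulas above on the four-converter system of \cite{bahrami}; no simulation is involved. The data are $E_i=24$~V, $R_i=0.1~\Omega$, $L=(1.3,1.2,1.6,1.4)$~mH, $C=40$~mF and $r=(0.4,0.3,0.2,0.1)$, with the band $[11.8,12.2]$~V and $V^*=12$~V. Thus $\sum L_ir_i^2=0.394$~mH.

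All loads simulated in \cite{bahrami} draw between $9.8$~A and $27.1$~A in this band. Take $[w_-,w_+]=[9,28]$~A with the ratings of Assumption~\ref{a3}. From (\ref{quad}) and its mirror image,
\[
V_{\rm lo}\le11.967~\text{V},\qquad V_{\rm hi}\ge12.049~\text{V}.
\]
Theorem~\ref{t1} therefore covers these loads in any order and at any switching rate. Condition (\ref{cond}) still holds with a $5\%$ tolerance on $C$ and on every $L_i$. For the interval $[9,32]$~A and its proportional ratings, the same bounds give $V_{\rm lo}\ge12.01$~V. For small $\eta$, no causal controller then meets both objectives at $12$~V.

If the resistances are neglected, the energy integral gives exact values. Regulation at $12$~V with proportional ratings has the threshold $\Delta\approx22.2$~A. Without regulation and with ratings that do not bind, Corollary~\ref{c1} gives the threshold $\Delta\approx33.6$~A.

\section{Conclusion}
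In this paper, we studied parallel buck converters with bounded duty cycles under arbitrarily varying loads. For a nonnegative load-current interval and proportional ratings, we found the achievable setpoints up to two endpoints, and attained them with an adaptive controller. Without regulation, one step test is exact when the duty ratios lie on one side of one half, with the allowance stated in Theorem~\ref{t2}. With mixed duty ratios, step tests can fail by any factor, and for a load-current interval the required capacitance is governed by the slower slew direction of each converter. Its exact value in that case, between the two bounds of Theorem~\ref{t3}, remains open.

\begin{thebibliography}{20}
\bibitem{kim} J.-W. Kim, H.-S. Choi, and B. H. Cho, ``A novel droop method for converter parallel operation,'' \emph{IEEE Trans. Power Electron.}, vol. 17, no. 1, pp. 25--32, 2002.

\bibitem{thott} V. Thottuvelil and G. Verghese, ``Analysis and control design of paralleled DC/DC converters with current sharing,'' \emph{IEEE Trans. Power Electron.}, vol. 13, no. 4, pp. 635--644, 1998.

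\bibitem{tregouet} J.-F. Tr\'egou\"et and R. Delpoux, ``New framework for parallel interconnection of buck converters: Application to optimal current-sharing with constraints and unknown load,'' \emph{Control Eng. Pract.}, vol. 87, pp. 59--75, 2019.

\bibitem{sadabadi} M. S. Sadabadi, ``A distributed control strategy for parallel DC-DC converters,'' \emph{IEEE Control Syst. Lett.}, vol. 5, no. 4, pp. 1231--1236, 2021.

\bibitem{kosaraju} K. C. Kosaraju, S. Sivaranjani, and V. Gupta, ``Safety during transient response in direct current microgrids using control barrier functions,'' \emph{IEEE Control Syst. Lett.}, vol. 6, pp. 337--342, 2022.

\bibitem{singh} S. Singh, V. Vaishnav, A. Jain, and D. Sharma, ``Bounded voltage regulation in a direct current microgrid using barrier Lyapunov function with uncertain load current,'' \emph{IEEE Control Syst. Lett.}, vol. 7, pp. 991--996, 2023.

\bibitem{monir} N. Monir, M. S. Sadabadi, and S. Soudjani, ``Passivity-based decentralized safe policy synthesis for DC microgrids,'' arXiv:2612.04182, 2026.

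\bibitem{bahrami} S. Bahrami, ``A nonlinear controller for parallel DC-DC converters with ZIP load and constrained output voltage,'' arXiv:2409.03907, 2024.

\bibitem{redl} R. Redl, B. P. Erisman, and Z. Zansky, ``Optimizing the load transient response of the buck converter,'' in \emph{Proc. IEEE APEC}, 1998.

\bibitem{peterchev} A. V. Peterchev and S. R. Sanders, ``Load-line regulation with estimated load-current feedforward: Application to microprocessor voltage regulators,'' \emph{IEEE Trans. Power Electron.}, vol. 21, no. 6, 2006.

\bibitem{radic} A. Radi\'c, Z. Luki\'c, A. Prodi\'c, and R. de Nie, ``Minimum deviation digital controller IC for single and two phase DC-DC switch-mode power supplies,'' in \emph{Proc. IEEE APEC}, 2010.

\bibitem{ti} S. Zhang and R. Pamidi, ``Selection considerations for output capacitors of multiphase voltage regulators, Part 1,'' Texas Instruments, Application Report SLUAA12, 2020.

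\bibitem{drabkin} V. Drabkin, C. Houghton, I. Kantorovich, and M. Tsuk, ``Aperiodic resonant excitation of microprocessor power distribution systems and the reverse pulse technique,'' in \emph{Proc. IEEE EPEP}, 2002.

\bibitem{blanchini} F. Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol. 35, no. 11, pp. 1747--1767, 1999.

\bibitem{mitchell} I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, ``A time-dependent Hamilton--Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Trans. Autom. Control}, vol. 50, no. 7, pp. 947--957, 2005.

\bibitem{hafner} M. R. Hafner and D. Del Vecchio, ``Computational tools for the safety control of a class of piecewise continuous systems with imperfect information on a partial order,'' \emph{SIAM J. Control Optim.}, vol. 49, no. 6, 2011.

\bibitem{muller} F. L. M\"uller, S. Woerner, and J. Lygeros, ``Unlocking the potential of flexible energy resources to help balance the power grid,'' arXiv:1806.08237, 2018.

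\bibitem{miani} F. Blanchini and S. Miani, ``Any domain of attraction for a linear constrained system is a tracking domain of attraction,'' \emph{SIAM J. Control Optim.}, vol. 38, no. 3, pp. 971--994, 2000.

\bibitem{ioannou} P. A. Ioannou and J. Sun, \emph{Robust Adaptive Control}. Prentice-Hall, 1996.

\bibitem{filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\end{thebibliography}

\end{document}
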